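\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\lamH}{\lambda_1(A_H)}
\newcommand{\lamG}{\lambda_1(A_G)}
\newcommand{\gap}{\delta_{\mathrm{gap}}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\E}{\mathbb{E}}

\title{Adjacency Spectral Radius Under Effective-Resistance Sampling:\\
A Proof by One Concentration Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steier bounded the change in the adjacency spectral radius caused by
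Spielman--Srivastava sampling, using a second-order eigenvalue expansion and two
concentration estimates. We give a short proof that uses one concentration estimate and
no expansion. Let $G$ be a connected simple graph with $n\ge2$ vertices, maximum degree
$\Delta$, adjacency spectral gap $\gap$, and unit Perron vector with entries at most
$K/\sqrt n$. If $H$ is formed from at least $cn\log n/\eps^2$ effective-resistance
samples, where $c\ge4$ and $0<\eps\le1/2$, then
\[
|\lamH-\lamG|\;\le\;\frac{4K\eps\Delta}{\sqrt{cn}}+\frac{8\eps^2\Delta^2}{c\,\gap}
\]
with probability at least $1-2n^{-5/3}$. This contains Steier's theorem with its
constants. It also removes a factor $\sqrt{\log n}$, the required lower bound on the
gap, and the assumption that $n$ is large.
\end{abstract}

\section{Introduction}\label{sec:intro}

The mean-field epidemic threshold of a contact network $G$ is the reciprocal of its
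adjacency spectral radius $\lamG$~\citep{vanmieghem}. To make simulation cheaper, one can
replace $G$ by the sparse weighted graph $H$ produced by the effective-resistance
sampling of Spielman and Srivastava~\citep{ss}; see~\citep{mercier}. The guarantee that
comes with $H$ concerns the Laplacian, so the effect on the threshold needs its own
analysis.

Steier~\citep[Theorem~7.4]{steier} supplied one. Suppose that the unit Perron vector
$v_1$ of a connected graph $G$ has entries at most $K/\sqrt n$, and that
$\lceil cn\log n/\eps^2\rceil$ edges are drawn, with $c\ge4$ and $0<\eps\le1/2$. His
theorem states that if $8\eps\Delta/\sqrt c\le\gap$ and $n\ge n_0(K,c)$, then
\begin{equation}\label{eq:steier}
|\lamH-\lamG|\;\le\;\frac{4K\eps\Delta\sqrt{\log n}}{\sqrt{cn}}
+\frac{8\eps^2\Delta^2}{c\,\gap}
\end{equation}
with probability at least $1-2n^{-1/2}-2n^{-3/2}$. His proof, the only earlier one we
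know, treats the two terms separately. With $\Phi=A_H-A_G$, a Schur complement writes
the eigenvalue shift as $v_1^\top\Phi v_1$ plus a remainder. Scalar Bernstein controls
the first part. Matrix Bernstein controls $\|\Phi\|$, which both justifies the expansion
and bounds the remainder. This suggests a question:

\begin{quote}
\emph{Can the whole bound be read off from the norm of a single random matrix?}
\end{quote}

\noindent It can. Take the desired error $t$ as given and put $M=(\lamG+t)I-A_G$. The
inequality $\lamH\le\lamG+t$ says exactly that $\Phi\preceq M$. We therefore apply
Matrix Bernstein to $M^{-1/2}\Phi M^{-1/2}$.

This normalization is not new. It is a finite-dimensional form of the Birman--Schwinger
principle, and it parallels the conjugation by $(L_G^+)^{1/2}$ in~\citep{ss}. The closest
precedent is the work of Rei\ss{} and Wahl~\citep{reisswahl}, who combine it with
concentration to bound eigenvalues of sample covariance operators. The criterion is
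stated separately by Jirak and Wahl~\citep[Proposition~1]{jirakwahl} and developed by
Wahl~\citep{wahl}; our Lemma~\ref{lem:criterion} is a special case. Bae and
Polonik~\citep{baepolonik} give Bernstein-type bounds for related weighted perturbations
in the setting of kernel Gram matrices.

For random graphs with independent edges, Oliveira~\citep{oliveira} and Chung and
Radcliffe~\citep{chungradcliffe} apply matrix concentration to the adjacency matrix.
Eigenvalue bounds that improve on Weyl's inequality appear in Cape, Tang and
Priebe~\citep{cape} and in Eldridge, Belkin and Wang~\citep{eldridge}. We keep Steier's
decomposition into edge matrices and his use of the standard resistance bound
$R_e\ge1/\Delta$.

\paragraph{Contributions.}
The observation that drives our proof is that $M^{-1/2}$, although large in the Perron
direction, is small on every vector supported on one edge (Lemma~\ref{lem:edge}). For
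connected $G$, $c\ge4$ and $0<\eps\le1/2$, it gives the following.

\begin{enumerate}[label=(\alph*),nosep]
\item \emph{A shorter proof.} We derive~\eqref{eq:steier} from one application of Matrix
Bernstein, a tool the original proof also needs. There is no Schur complement, remainder
estimate, or separate scalar concentration argument, and no lemma of~\citep{steier} is
assumed.
\item \emph{A stronger statement.} The factor $\sqrt{\log n}$ and the conditions
$8\eps\Delta/\sqrt c\le\gap$ and $n\ge n_0$ disappear, and the failure probability falls
to $2n^{-5/3}$ (Theorem~\ref{thm:main}).
\item \emph{Independent edge sampling.} The same bound holds when each edge is kept
independently with probability $p\ge c\log n/(\eps^2\Delta)$ and given weight $1/p$
(Proposition~\ref{prop:entry}).
\end{enumerate}

\paragraph{Organization.}
Definitions and the concentration inequality are collected in Section~\ref{sec:prelim}.
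The proof occupies Section~\ref{sec:main}. Section~\ref{sec:entry} treats independent
sampling, and Section~\ref{sec:discussion} comments on the argument and its limits.

\section{Preliminaries}\label{sec:prelim}

Throughout, $G=(V,E)$ is a connected simple graph with $n\ge2$ vertices and maximum
degree $\Delta$. Its adjacency, degree and Laplacian matrices are $A_G$, $D_G$ and
$L_G=D_G-A_G$. The matrix $A_G$ has eigenvalues
$\lambda_1>\lambda_2\ge\dots\ge\lambda_n$, unit Perron vector $v_1$, and gap
$\gap=\lambda_1-\lambda_2$. Logarithms are natural, $\|\cdot\|$ is the Euclidean or
operator norm, and $\preceq$ is the positive semidefinite order.

For an edge $e=\{i,j\}$, put $\bb_e=\be_i-\be_j$ and
$P_e=\be_i\be_j^\top+\be_j\be_i^\top$. Then $P_e^2$ is the orthogonal projection onto the
coordinates $i$ and $j$, and
\[
P_e^3=P_e,\qquad \sum_{e}P_e=A_G,\qquad \sum_{e}P_e^2=D_G\preceq\Delta I .
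\]
The effective resistances $R_e=\bb_e^\top L_G^+\bb_e$ sum to
$\operatorname{tr}(L_G^+L_G)=n-1$.

\begin{definition}[Effective-resistance sampling~\citep{ss}]\label{def:ss}
Draw edges $e_1,\dots,e_q$ independently from the distribution $p_e=R_e/(n-1)$. Each
draw of $e$ adds $w_e=1/(qp_e)$ to its weight in $H$. Thus
$A_H=\sum_{k=1}^q w_{e_k}P_{e_k}$ and $\E A_H=A_G$. We set $\Phi=A_H-A_G$.
\end{definition}

\begin{definition}[Delocalization~\citep{steier}]
We call $G$ \emph{$K$-delocalized} when $\|v_1\|_\infty\le K/\sqrt n$.
\end{definition}

The one result we import is the following, which is
\citep[Theorem~1.4]{tropp} applied to a sum and to its negative.

\begin{theorem}[Matrix Bernstein]\label{thm:bernstein}
Let $X_1,\dots,X_N$ be independent, mean-zero, real symmetric $n\times n$ random
matrices. Suppose that $\|X_k\|\le B$ almost surely and
$\sum_k\E X_k^2\preceq\sigma^2I$. Then, for every $r>0$,
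\[
\Pr\Bigl[\,\Bigl\|\sum_kX_k\Bigr\|\ge r\Bigr]
\le 2n\exp\Bigl(-\frac{r^2/2}{\sigma^2+Br/3}\Bigr).
\]
\end{theorem}

\section{Distortion Bound via Normalization}\label{sec:main}

Let $G$ be $K$-delocalized, and fix $c\ge4$ and $\eps\in(0,1/2]$. Put
\[
s=\frac{\eps\Delta}{\sqrt c}\le\frac{\Delta}{4},\qquad
a=\frac{4Ks}{\sqrt n},\qquad b=\frac{8s^2}{\gap},\qquad t=a+b .
\]
Our goal is $|\lamH-\lambda_1|\le t$. The matrix $M=(\lambda_1+t)I-A_G$ satisfies
$Mv_1=tv_1$, and its other eigenvalues are at least $t+\gap$. Hence $S=M^{-1/2}$ exists,
and
\begin{equation}\label{eq:S}
S^2\preceq\frac{I}{t},\qquad\qquad S^2\preceq\frac{v_1v_1^\top}{t}+\frac{I}{\gap}.
\end{equation}

\subsection{Deterministic Estimates}

\begin{lemma}[Norm criterion; cf.~\citep{reisswahl,jirakwahl}]\label{lem:criterion}
If $\|S\Phi S\|\le1$, then $|\lamH-\lambda_1|\le t$.
\end{lemma}

\begin{proof}
The hypothesis means $-M\preceq\Phi\preceq M$. The right inequality gives
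$A_H\preceq(\lambda_1+t)I$. The left one gives
$\lamH\ge v_1^\top A_Hv_1\ge v_1^\top(A_G-M)v_1=\lambda_1-t$.
\end{proof}

\begin{lemma}[Normalized edge matrices]\label{lem:edge}
The matrices $Z_e=SP_eS$ satisfy
\[
Z_e^2\preceq\frac{1}{8s^2}\,I\qquad\text{and}\qquad
\sum_{e\in E}Z_e^2\preceq\frac{\Delta}{8s^2}\,I .
\]
\end{lemma}

\begin{proof}
For a unit vector $x$, the vector $y=P_ex$ has norm at most $1$ and at most two nonzero
entries. So $(v_1^\top y)^2\le2K^2/n$ by Cauchy--Schwarz. By~\eqref{eq:S} and $a\le t$,
\[
\|Sy\|^2\le\frac{2K^2}{nt}+\frac1{\gap}=\frac{a^2/t+b}{8s^2}\le\frac{t}{8s^2}.
\]
Thus $\|SP_e\|^2\le t/(8s^2)$. Since $Z_e=(SP_e)(P_e^2S)$, it follows that
\[
Z_e^2=Z_e^\top Z_e\preceq\frac{t}{8s^2}\,SP_e^2S .
\]
Both claims now follow from $tS^2\preceq I$, the first because $P_e^2\preceq I$ and the
second because $\sum_eP_e^2\preceq\Delta I$.
\end{proof}

\subsection{Main Theorem}

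\begin{theorem}[Distortion bound]\label{thm:main}
Let $G$ be a connected, $K$-delocalized simple graph on $n\ge2$ vertices. Let $H$ be
obtained from $q\ge cn\log n/\eps^2$ effective-resistance samples, where $c\ge4$ and
$\eps\in(0,1/2]$. With probability at least $1-2n^{-5/3}$,
\[
|\lamH-\lamG|\;\le\;\frac{4K\eps\Delta}{\sqrt{cn}}+\frac{8\eps^2\Delta^2}{c\,\gap}.
\]
\end{theorem}

\begin{proof}
\textbf{Step 1: Sample weights.}
We have $L_G\preceq2\Delta I$ and $\bb_e\perp\ker L_G$, so
$R_e\ge\|\bb_e\|^2/(2\Delta)=1/\Delta$. Therefore
\begin{equation}\label{eq:W}
w_e\le\frac{n\Delta}{q}\le W:=\frac{s^2}{\Delta\log n}.
\end{equation}

\textbf{Step 2: Concentration.}
Let $Y_k=w_{e_k}Z_{e_k}$ and $X_k=Y_k-\E Y_k$. The $X_k$ are independent and centered,
and their sum is $S\Phi S$. By Lemma~\ref{lem:edge}, \eqref{eq:W} and $s\le\Delta/4$,
\begin{gather*}
\|X_k\|\le\frac{2W}{\sqrt8\,s}\le\frac{1}{4\sqrt2\,\log n}\le\frac{3}{16\log n},\\
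\sum_k\E X_k^2\preceq\sum_k\E Y_k^2=\sum_{e}w_eZ_e^2
\preceq\frac{W\Delta}{8s^2}\,I=\frac{1}{8\log n}\,I .
\end{gather*}
Theorem~\ref{thm:bernstein} with $r=1$ gives
\[
\Pr\bigl[\|S\Phi S\|\ge1\bigr]
\le2n\exp\Bigl(-\frac{(\log n)/2}{1/8+1/16}\Bigr)=2n^{-5/3}.
\]
Outside this event, Lemma~\ref{lem:criterion} gives $|\lamH-\lamG|\le t$, which is the
claim.
\end{proof}

\begin{corollary}[Steier's theorem]\label{cor:steier}
Under the hypotheses of Theorem~\ref{thm:main}, inequality~\eqref{eq:steier} holds with
probability at least $1-2n^{-5/3}\ge1-2n^{-1/2}-2n^{-3/2}$.
\end{corollary}

\begin{proof}
If $n\ge3$, then $\sqrt{\log n}\ge1$. If $n=2$, then $G$ is a single edge and $H=G$.
\end{proof}

\section{Extension to Entry-wise Sparsification}\label{sec:entry}

Effective resistances entered the proof only through~\eqref{eq:W}. The argument
therefore also covers uniform independent sampling, as in Achlioptas and
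McSherry~\citep{am}.

\begin{proposition}[Independent edge sampling]\label{prop:entry}
Let $G$, $c$ and $\eps$ be as in Theorem~\ref{thm:main}, and suppose that
$c\log n/(\eps^2\Delta)\le p\le1$. Form $H$ by keeping each edge independently with
probability $p$ and giving it weight $1/p$. Then the conclusion of
Theorem~\ref{thm:main} holds.
\end{proposition}

\begin{proof}
Let $\xi_e$ indicate that $e$ is kept. Then $S(A_H-A_G)S=\sum_e(\xi_e/p-1)Z_e$. The
coefficients are independent and centered, with absolute value and variance at most
$1/p\le W$. By Lemma~\ref{lem:edge}, the summands obey the same norm and variance bounds
as in Step~2 above, and the proof ends in the same way.
\end{proof}

At $p=c\log n/(\eps^2\Delta)$, provided this is at most $1$, the expected number of
retained edges is at most $cn\log n/(2\eps^2)$. So the refined eigenvalue bound is
available to entry-wise sampling within the same edge budget, in contrast with the
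comparison in~\citep[Section~9]{steier}. The proposition makes no claim about the
Laplacian.

\section{Discussion}\label{sec:discussion}

\subsection{Why One Estimate Suffices}

The two bounds of Lemma~\ref{lem:edge} are exactly those satisfied by the matrices
$P_e/(\sqrt8\,s)$. Hence the Bernstein calculation that proves $\|\Phi\|\le\sqrt8\,s$ also
proves $-M\preceq\Phi\preceq M$. The two terms of the distortion bound come from the two
terms in the second inequality of~\eqref{eq:S}. The spectrum of $A_H$ never has to be
separated into a top eigenvalue and the rest, which is why no comparison between
$\|\Phi\|$ and $\gap$ is needed.

Steier asks whether the factor $\sqrt{\log n}$ in~\eqref{eq:steier} is
necessary~\citep[Section~11.2]{steier}. Theorem~\ref{thm:main} shows that it is not.
This gain is not peculiar to our method: the proof of his Lemma~7.1 reaches the exponent
$2(\log n)^2$ and uses only $2\log n$.

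\subsection{Scope}

Theorem~\ref{thm:main} allows any $K$ and any gap, but it improves on the order
$\eps\Delta/\sqrt c$ given by Weyl's inequality only when $K\ll\sqrt n$ and
$\gap\gg\eps\Delta/\sqrt c$. We do not claim that either term is optimal. The argument
relies on random sampling and says nothing about the worst case over all Laplacian
sparsifiers, which is the subject of~\citep[Open Problem~8.5]{steier}.

\end{document}
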